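\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{The Sharp Rate of Elastic-Net Sparse PCA\\ and a Phase Transition in Its Ridge Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The elastic-net criterion of Zou, Hastie and Tibshirani is a standard formulation of sparse principal component analysis (PCA). Several algorithms provably reach its stationary points, but much less is known about the statistical accuracy of those points. We determine this accuracy for Gaussian data and every value of the ridge parameter $\mu$. With $n$ samples, $p$ variables, sparsity $s$ and $\gamma\asymp p/n$, the squared error under the best $\ell_1$ weight has order
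\[
\Big(1+\frac{\gamma}{(1+\gamma\mu)^2}\Big)\frac{s\log p}{n},
\]
as long as this quantity is at most $(\log p)^{-4}$. The upper bound covers general well-conditioned covariances and any fixed number of components. The lower bound holds in a one-spike model, for every stationary point and every $\ell_1$ weight. Thus the method is minimax optimal for $p\gg n$ exactly when $\mu\gtrsim\sqrt{n/p}$, and a negligible ridge inflates the squared error by the factor $p/n$. For some sub-Gaussian data, no choice of the two parameters gives consistency.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes data by the leading eigenvectors of their covariance matrix. Let $X\in\R^{n\times p}$ contain $n$ observations with mean zero and covariance $\Sigma$, divided by $\sqrt n$, so that $S=X^\top X$ is the sample covariance matrix. If $V\in\R^{p\times r}$ holds the $r$ leading eigenvectors of $\Sigma$, its columns are the loadings and the columns of $XV$ are the scores. The eigenvectors of $S$ are poor estimates of $V$ when $p/n$ is not small \cite{JL}, and sparsity of $V$ is the usual remedy.

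\textbf{Sparse PCA} was cast as a penalized regression by Zou, Hastie and Tibshirani \cite{ZHT}:
\begin{equation}\label{spca}
\min_{A,B\in\R^{p\times r}}\ F(A,B):=\|X-XBA^\top\|_F^2+\mu\|B\|_F^2+2\tau\|B\|_1,
\quad \mathrm{s.t.}\ A^\top A=I_r,
\end{equation}
where $\|B\|_1=\sum_{ij}|B_{ij}|$. The column space of $B$ estimates that of $V$. Chen, Ma, Xue and Zou \cite{CMXZ} viewed \eqref{spca} as a nonsmooth problem on a manifold and designed the alternating manifold proximal gradient method (A-ManPG) to compute its stationary points. Their guarantee leaves open whether the computed point, or even the global minimizer, is close to $V$.

\textbf{The ridge parameter} $\mu$ appears to be of secondary importance. When $\tau=0$, every $\mu>0$ gives ordinary PCA \cite{ZHT}, and the values used in \cite{CMXZ} range from $10^{-6}$ to $10$. We show that in high dimensions $\mu$ determines the rate of convergence. Put
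\begin{equation}\label{phi}
\gamma=\frac{\Tr\,\Sigma}{n},\qquad \phi(\mu)=1+\frac{\gamma}{(1+\gamma\mu)^2}.
\end{equation}
Our results are the following.
\begin{itemize}
\item For Gaussian data and a suitable $\tau$, every global minimizer has squared error $O(\phi(\mu)s\log p/n)$. So does every stationary point reached by a descent method from a constant-accuracy start (Theorem \ref{thm:upper}). The covariance need not be spiked.
\item The factor $\phi(\mu)$ cannot be removed, even by an oracle that knows $V$ and chooses both $\tau$ and the stationary point. When $\phi(\mu)s\log p/n$ is large, no global minimizer recovers both the loadings and the scores (Theorem \ref{thm:lower}).
\item For a mixture of two Gaussians with $s=1$ and $p\ge72n$, every global minimizer is exactly orthogonal to the leading eigenvector, for all $\mu$ and $\tau$ (Theorem \ref{thm:mixture}).
\end{itemize}

Section \ref{sec:existing} reviews earlier work. Section \ref{sec:main} states the theorems, and Section \ref{sec:choice} draws the consequences for tuning. All proofs are collected in the Appendix.

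\section{Existing Results}\label{sec:existing}

\subsection{Solving Sparse PCA}

Zou et al.\ \cite{ZHT} minimize \eqref{spca} alternately over $A$ and $B$. Cheaper iterations are offered by proximal alternating linearized minimization \cite{BST}, variable projection \cite{Erichson} and A-ManPG \cite{CMXZ}. All of these methods decrease $F$, and the guarantees in \cite{BST,Erichson,CMXZ} concern stationarity. We therefore state our results for stationary points, so that they do not depend on the solver.

\subsection{Statistical Guarantees}

For fixed $r$, a constant eigengap and $2r\le s\le\sqrt p$, the minimax squared error has order $s\log p/n$ \cite{CMW,VL}. Polynomial-time methods reach constant accuracy for general covariances once $n\gtrsim s^2\log p$. The Fantope relaxation \cite{VCLR} does so, and for $r=1$ the recent method of Kumar et al.\ \cite{KSTZ} does so with an extra logarithm. The quadratic dependence on $s$ is necessary under planted clique hypotheses \cite{GMZ}. None of these upper bounds concerns the estimator \eqref{spca}.

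The closest work is that of Zhang, Yang and Xue \cite{ZYX}. They prove convergence of the alternating scheme and of its limit as $\mu\to\infty$. In a sparse spiked model they also bound the errors of these two algorithms by the minimax rate, up to logarithmic factors. Our lower bound shows that a bound of that order cannot extend to small $\mu$. To our knowledge, the dependence on $\mu$, guarantees beyond the spiked model, and lower bounds specific to \eqref{spca} were not known.

Several ideas are borrowed from sparse regression. We use the cone argument of \cite{BRT}, applied to stationary points as in \cite{LW}. The lower bound sets the noise that a penalty must suppress against the bias that it creates, as Bellec \cite{Bellec} does for convex estimators. The inconsistency proof uses a dual form of the $\ell_1$ quotient property \cite{Woj} and an inequality of Schechtman \cite{Sch}.

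\section{A Unified Rate for All Ridge Parameters}\label{sec:main}

\begin{assumption}\label{ass}
The rows of $\sqrt nX$ are independent $\N(0,\Sigma)$ vectors, and $1\le\log p\le n$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma$ lie in $[1/K,K]$, and $\lambda_r-\lambda_{r+1}\ge1/K$. The nonzero rows of $V$ belong to a set $J$ of size $s$.
\end{assumption}

For $B$ of rank $r$, let $Q$ be an orthonormal basis of its column space. We measure the errors in the loadings and in the scores by
\[
d(B)=\|(I-VV^\top)Q\|_F,\qquad d_X(B)=\|X(I-VV^\top)Q\|_F .
\]
The first is the usual $\sin\Theta$ distance. Both are set to $\sqrt r$ if $B$ has lower rank.

\begin{definition}
A feasible pair $(A,B)$ is a stationary point of \eqref{spca} if, for some symmetric $N\in\R^{r\times r}$ and some $Z\in\partial\|B\|_1$,
\begin{equation}\label{kkt}
SB=AN,\qquad SA-(S+\mu I)B=\tau Z .
\end{equation}
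\end{definition}

This is the first-order condition used in \cite{CMXZ}, and every local minimizer satisfies it.

The form of \eqref{phi} has a short explanation. Eliminating $A$ from \eqref{kkt} gives a penalized eigenvalue problem for the pencil $S^2-\nu(S+\mu I)$. Define
\[
f(x)=\frac{x(x+\gamma)}{x+\mu},\qquad E_1=S-\Sigma,\qquad E_2=S^2-\gamma S-\Sigma^2 .
\]
Then
\begin{equation}\label{pencil}
S^2-\nu(S+\mu I)=(\Sigma+\mu I)\big(f(\Sigma)-\nu I\big)+W_\nu,\qquad W_\nu=E_2+(\gamma-\nu)E_1 .
\end{equation}
The entries of $E_1$ fluctuate at the scale $n^{-1/2}$, and for large $\gamma$ those of $E_2$ fluctuate at the scale $(\gamma/n)^{1/2}$. For $\mu\le1$ and the relevant $\nu$, the first term of \eqref{pencil} has an eigengap of order $1+\gamma\mu$, and $|\gamma-\nu|\lesssim1+\gamma\mu$. The ratio of noise to gap is therefore $\sqrt{\phi(\mu)/n}$. Without a ridge, the large and informative part $\gamma S$ of $S^2$ cancels against $\nu S$.

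\subsection{The Upper Bound}

Given a rough estimate $V_0\in\R^{p\times r}$ of full rank, we form a starting point as follows. Solve the $r\times r$ generalized eigenvalue problem for $V_0^\top S^2V_0$ and $V_0^\top(S+\mu I)V_0$. This gives values $\rho_1\ge\dots\ge\rho_r$ and a matrix $B_0$ with the column space of $V_0$, scaled so that
\begin{equation}\label{start}
B_0^\top(S+\mu I)B_0=\mathrm{diag}(\rho_i),\qquad B_0^\top S^2B_0=\mathrm{diag}(\rho_i^2).
\end{equation}
Put $A_0=SB_0\,\mathrm{diag}(\rho_i^{-1})$, which has orthonormal columns. Define also
\[
\tau_0=\big(1+\sqrt\gamma\min\{\mu,1\}\big)\sqrt{\frac{\log p}{n}},\qquad
\Lambda=\frac{1+\mu+\gamma\mu}{(1+\mu)^2}.
\]

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass} there are positive constants $c_0,c_1,C_0,C$, depending only on $K$ and $r$, such that the following holds with probability at least $1-C/p$. Let $\mu\ge0$ and $\tau\ge C_0\tau_0$ be any parameters with
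\[
\epsilon:=\frac{\tau}{\tau_0}\sqrt{\phi(\mu)\frac{s\log p}{n}}\le c_1 .
\]
\begin{itemize}
\item[(i)] Every stationary point with $F(A,B)\le\min F+c_0\Lambda$ has $\mathrm{rank}\,B=r$ and $d(B)+d_X(B)\le C\epsilon$. This includes every global minimizer.
\item[(ii)] If $V_0$ has at most $s$ nonzero rows and $d(V_0)\le c_1$, then $F(A_0,B_0)\le\min F+c_0\Lambda$. Hence (i) applies to every stationary limit point of a descent method started at $(A_0,B_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}
The Fantope estimate of $VV^\top$ has Frobenius error $O(s\sqrt{\log p/n})$ \cite{VCLR}. Keeping the $s$ largest rows of its $r$ leading eigenvectors gives a valid $V_0$ when $n\ge Cs^2\log p$. No sample splitting is needed, because (ii) holds for all $V_0$ at once.
\end{remark}

\subsection{The Matching Lower Bound}

Let $r=1$, and write $(a,b)$ for $(A,B)$. For fixed $\theta>0$ and even $s$, consider
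\begin{equation}\label{spike}
\Sigma=I+\theta vv^\top,\qquad
v=\sqrt{\tfrac{2}{5s}}\,(\underbrace{1,\dots,1}_{s/2},\underbrace{2,\dots,2}_{s/2},0,\dots,0)^\top .
\end{equation}
Two magnitudes are used because $\ell_1$ shrinkage does not rotate a vector whose nonzero entries are all equal.

\begin{theorem}\label{thm:lower}
Fix $\theta,\alpha>0$. There are constants $c,C_1>0$ with the following property. Let the data be Gaussian with covariance \eqref{spike}, where $s\le\sqrt p$, $s\log p\le n$ and $p\ge C_1n$. With probability tending to one as $p\to\infty$, both statements below hold simultaneously for all $\mu\ge0$ and $\tau>0$.
\begin{itemize}
\item[(i)] Every stationary point satisfies
\[
d(b)^2\ge c\,\min\Big\{\phi(\mu)\frac{s\log p}{n},\ \frac1{(\log p)^4}\Big\}.
\]
\item[(ii)] If also $p\ge n^{1+\alpha}$, $s\ge C_1$ and $\phi(\mu)s\log p/n\ge C_1$, then every global minimizer satisfies $d(b)+d_X(b)\ge c$.
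\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Combining part (i) with Theorem \ref{thm:upper} at $\tau=C_0\tau_0$ gives the rate.

\begin{corollary}
In the setting of Theorem \ref{thm:lower}, let $\hat b_{\mu,\tau}$ be any global minimizer. With probability tending to one, for all $\mu$ with $\phi(\mu)s\log p/n\le(\log p)^{-4}$,
\[
\inf_{\tau>0}d(\hat b_{\mu,\tau})^2\asymp\phi(\mu)\frac{s\log p}{n}.
\]
\end{corollary}

\subsection{Non-Gaussian Data}

Guarantees for sparse PCA usually extend to all sub-Gaussian distributions \cite{VL,VCLR,KSTZ}. For \eqref{spca} there is no such extension.

\begin{theorem}\label{thm:mixture}
Let each row of $\sqrt nX$ be drawn independently from the equal mixture of $\N(0,4e_1e_1^\top)$ and $\N(0,2(I-e_1e_1^\top))$. This law is sub-Gaussian with covariance $I+e_1e_1^\top$. If $p\ge72n$, then with probability tending to one as $n\to\infty$, every global minimizer of \eqref{spca} with $r=1$ has $b_1=0$, for all $\mu,\tau\ge0$.
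\end{theorem}

\begin{proof}
See Appendix \ref{app:mixture}.
\end{proof}

In this example the largest diagonal entry of $S$ identifies $e_1$ as soon as $n\ge C\log p$. The criterion fails because, for an observation $x$,
\[
\mathbb{E}S^2=(1-1/n)\Sigma^2+\mathbb{E}[\|x\|^2xx^\top]/n .
\]
The last term dominates when $p\gg n$. It is a fourth-moment matrix of the kind used in blind source separation \cite{Cardoso}, and its leading eigenvector need not be that of $\Sigma$.

\section{Choosing the Ridge Parameter}\label{sec:choice}

For $p\gg n$ the rate has three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Ridge parameter & $\ell_1$ weight $\tau$ & Squared error\\
\midrule
$\mu\lesssim n/p$ & $\sqrt{\log p/n}$ & $sp\log p/n^2$\\
$n/p\lesssim\mu\lesssim\sqrt{n/p}$ & $\sqrt{\log p/n}$ & $s\log p/(p\mu^2)$\\
$\mu\gtrsim\sqrt{n/p}$ & $\min\{\mu,1\}\sqrt{p\log p}/n$ & $s\log p/n$\\
\bottomrule
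\end{tabular}
\end{center}
If $X$ is not divided by $\sqrt n$, both parameters must be multiplied by $n$.

With a negligible ridge, recovering the loadings and the scores requires $n\gtrsim\sqrt{sp\log p}$, which is polynomial in the dimension. For example, take $s\asymp n^{1/4}$ and $p\asymp n^{7/4}$. Then $\mu=0$ fails for every $\tau$, whereas $\mu=1$ gives squared error $O(n^{-3/4}\log n)$.

A large ridge never worsens the rate, and for $p\lesssim n$ every $\mu\ge0$ is rate optimal. This supports the choices in \cite{CMXZ}, where the columns of $X$ have roughly unit norm, $\mu\in\{1,10\}$ for $n<p$, and $\mu=10^{-6}$ for $n>p$. The small value should not be carried over to wide data.

\section{Conclusion}

We determined the rate of elastic-net sparse PCA as a function of its ridge parameter and located the transition to minimax optimality at $\mu\asymp\sqrt{n/p}$. We also showed that the criterion can fail for all tuning parameters on sub-Gaussian data.

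Some questions remain. The lower bounds are proved for one component, and the constants in the upper bound depend on $r$. The two bounds are not matched when the rate lies between $(\log p)^{-4}$ and a constant. Beyond that range our constant lower bound is for loadings and scores together; for the loadings alone we obtain only $d(b)\gtrsim(\log p)^{-2}$.

\appendix

\section{Preliminaries on the Sample Pencil}

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants that depend only on $K,r$ (on $\theta,\alpha$ in Appendix \ref{app:lower}). They never depend on the constants $c_0,c_1,c_*,C_0,C_1$ that are being chosen. Put $G=XX^\top$ and
\[
L=\log p,\quad \eta=\sqrt{L/n},\quad \Gamma=1+\gamma,\quad
\omega=1+\frac{\gamma\mu}{1+\mu},\quad \sigma=\omega+\sqrt\Gamma,\quad \beta=\frac{\sqrt\Gamma}{1+\mu}.
\]
Considering $\mu\le1$ and $\mu\ge1$ separately gives
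\begin{equation}\label{scales}
\phi(\mu)\asymp\frac{\sigma^2}{\omega^2},\qquad
\tau_0\asymp\frac{\sigma\eta}{\sqrt\Gamma},\qquad
\epsilon\asymp\frac{\tau\sqrt{\Gamma s}}{\omega},\qquad
\Lambda=\frac{\omega}{1+\mu}\le\sqrt\Gamma\beta .
\end{equation}
We have $f'(x)=(x^2+2x\mu+\gamma\mu)/(x+\mu)^2$ and $\gamma-f(x)=(\gamma\mu-x^2)/(x+\mu)$. Hence, on $[1/K,K]$,
\begin{equation}\label{ffacts}
f\asymp\sqrt\Gamma\beta,\qquad f'\asymp\Lambda,\qquad 1+|\gamma-f|\asymp\omega .
\end{equation}

\begin{lemma}\label{lem:dev}
Under Assumption \ref{ass}, with probability at least $1-C/p$ we have $\|G-\gamma I\|\le C\sqrt\Gamma$ and, for all $u,u'\in\R^p$,
\begin{equation}\label{dev}
|u^\top E_1u'|+\Gamma^{-1/2}|u^\top E_2u'|
\le C\big(\eta\|u\|_1\|u'\|+\eta\|u\|\|u'\|_1+\eta^2\|u\|_1\|u'\|_1\big).
\end{equation}
\end{lemma}

\begin{proof}
For a unit $y\in\R^n$, $n\,y^\top Gy$ is the squared norm of a $\N(0,\Sigma)$ vector. It lies within $C(\sqrt{pt}+t)$ of $\Tr\,\Sigma$ with probability at least $1-2e^{-t}$. A $1/4$-net of the sphere and $t=Cn$ give the first claim.

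Fix a unit $u\in\R^p$, and let $h=u^\top\Sigma u$ and $q=\|Xu\|^2/h\sim\chi_n^2/n$. Regressing the columns of $X$ on $Xu$ gives
\[
Su=q\,\Sigma u+\sqrt{qh/n}\;g,\qquad g\sim\N(0,\Sigma-\Sigma uu^\top\Sigma/h)\ \text{ independent of }q .
\]
Therefore $u^\top E_1u=(q-1)h$ and
\[
u^\top E_2u=(q^2-1)\|\Sigma u\|^2+2q\sqrt{qh/n}\;g^\top\Sigma u+qh\,\frac{\|g\|^2-\Tr\,\Sigma}{n}.
\]
The mean of $\|g\|^2$ is within $K$ of $\Tr\,\Sigma$. Gaussian and chi-square tail bounds thus give, for $1\le t=O(n)$,
\begin{equation}\label{fixed}
|u^\top E_1u|+\Gamma^{-1/2}|u^\top E_2u|\le C\sqrt{t/n}
\quad\text{with probability at least }1-Ce^{-t}.
\end{equation}
For each $k\le\lceil\eta^{-2}\rceil$, apply this with $t=CkL$ on $1/4$-nets of all coordinate subspaces of dimension at most $2k$. The left side of \eqref{dev} is then at most $C\eta\sqrt k\|u\|\|u'\|$ for all $k$-sparse $u,u'$.

By sorting its entries, any $u$ can be split into $k$-sparse blocks whose norms sum to at most $\|u\|+\|u\|_1/\sqrt k$. So for arbitrary $u,u'$ the left side is at most
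\[
C\eta\sqrt k\,\big(\|u\|+\|u\|_1/\sqrt k\big)\big(\|u'\|+\|u'\|_1/\sqrt k\big).
\]
Take $k=\lceil\min\{m^2,\eta^{-2}\}\rceil$, where $m=\max\{\|u\|_1/\|u\|,\|u'\|_1/\|u'\|\}$.
\end{proof}

We work on this event until the end of Appendix \ref{app:lower}. It implies
\begin{equation}\label{re}
\|Xu\|\le C(\|u\|+\eta\|u\|_1),\qquad
\|u\|\le C(\|Xu\|+\eta\|u\|_1),\qquad
\|Su\|\le C\sqrt\Gamma\|Xu\| .
\end{equation}
Define the Rayleigh quotients
\[
\rho(u)=\frac{\|Su\|^2}{u^\top(S+\mu I)u},\qquad
\bar\rho(u)=\frac{u^\top(\Sigma+\mu I)f(\Sigma)u}{u^\top(\Sigma+\mu I)u}.
\]
Their Courant--Fischer min-max values on a subspace, in decreasing order, are called Ritz values. The $j$th Ritz value of $\bar\rho$ is at most $f(\lambda_j)$, with equality on the span of $V$.

\begin{lemma}\label{lem:ray}
If $\eta\|u\|_1\le\zeta\|u\|$ with $\zeta\le c$, then $u^\top(S+\mu I)u\ge c(1+\mu)\|u\|^2$ and $|\rho(u)-\bar\rho(u)|\le C\sigma\zeta/(1+\mu)$.
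\end{lemma}

\begin{proof}
The first claim follows from \eqref{dev}. Let $\nu=\bar\rho(u)$, so that $|\gamma-\nu|\le C\omega$ by \eqref{ffacts}. By \eqref{pencil}, $\rho(u)-\nu=u^\top W_\nu u/u^\top(S+\mu I)u$. Finally, $|u^\top W_\nu u|\le C\sigma\zeta\|u\|^2$ by \eqref{dev}.
\end{proof}

\section{Proof of the Upper Bound (Theorem \ref{thm:upper})}\label{app:upper}

It is convenient to maximize
\[
R(A,B):=\Tr\,S-F(A,B)=2\Tr(A^\top SB)-\Tr\big(B^\top(S+\mu I)B\big)-2\tau\|B\|_1 .
\]
Let $R_*=\sum_{j\le r}f(\lambda_j)$. We choose $C_0\ge1$ large, then $c_0$ small, then $c_1$ small.

\begin{lemma}\label{lem:start}
If $V_0$ has at most $s$ nonzero rows and $d(V_0)\le c_1$, then $R(A_0,B_0)\ge R_*-c_0\Lambda$.
\end{lemma}

\begin{proof}
Write a vector in the span of $V_0$ as $u=u_1+u_2$ with $u_1=VV^\top u$. Then $\bar\rho(u)$ is a convex combination of $\bar\rho(u_1)$ and $\bar\rho(u_2)$, with weight at most $Cc_1^2$ on the latter. By \eqref{ffacts}, $|\bar\rho(u)-\bar\rho(u_1)|\le Cc_1^2\Lambda$. Lemma \ref{lem:ray} with $\zeta=\eta\sqrt s\le\epsilon$ gives $|\rho(u)-\bar\rho(u)|\le C\epsilon\Lambda$.

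The map $u\mapsto u_1$ is a linear bijection onto the span of $V$, so $|\rho_j-f(\lambda_j)|\le Cc_1\Lambda$ for each $j$. In particular $(A_0,B_0)$ is well defined. By \eqref{start} and Lemma \ref{lem:ray}, $\|B_0\|_F\le C\beta$. Thus $\tau\|B_0\|_1\le C\tau\sqrt s\beta\le C\epsilon\Lambda$, and
\[
R(A_0,B_0)=\sum_j\rho_j-2\tau\|B_0\|_1\ge R_*-Cc_1\Lambda. \qedhere
\]
\end{proof}

For a stationary point, write $N=O\,\mathrm{diag}(\nu_i)O^\top$ with $O$ orthogonal. Let $a_i,b_i,z_i$ be the columns of $AO,BO,ZO$. Then
\begin{equation}\label{rot}
Sb_i=\nu_ia_i,\qquad Sa_i-(S+\mu I)b_i=\tau z_i,\qquad \|b_i\|_1\le\|B\|_1,\qquad\|z_i\|_\infty\le\sqrt r .
\end{equation}
The next lemma locates the multipliers $\nu_i$ on the scale of the gap $\Lambda$. For $\mu=0$ this is a relative precision of order $1/\Gamma$.

\begin{lemma}\label{lem:locate}
A stationary point with $R(A,B)\ge R_*-2c_0\Lambda$ satisfies $R(A,B)\le R_*$ and $\eta\|B\|_1\le C\beta$. All $r$ singular values of $B$ are of order $\beta$, and for each $i$,
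\[
\nu_i\asymp\sqrt\Gamma\beta,\qquad \nu_i-f(\lambda_{r+1})\ge c\Lambda,\qquad |\gamma-\nu_i|\le C\omega .
\]
\end{lemma}

\begin{proof}
By \eqref{scales} and \eqref{ffacts}, $R(A,B)\ge0$. We first show that
\begin{equation}\label{crude}
\|B\|_F\le C\beta,\qquad \eta\|B\|_1\le C\beta/C_0 .
\end{equation}
Suppose $\mu\ge1$. Then $\tau\ge cC_0\sqrt\Gamma\eta$, and $R\ge0$ together with \eqref{re} gives
\[
\mu\|B\|_F^2+2\tau\|B\|_1\le C\sqrt\Gamma(\|B\|_F+\eta\|B\|_1).
\]
For large $C_0$ we get $\mu\|B\|_F^2+\tau\|B\|_1\le C\sqrt\Gamma\|B\|_F$, which implies \eqref{crude}.

Suppose $\mu<1$, so that $\beta\asymp\sqrt\Gamma$. Since $2\Tr(A^\top SB)-\|XB\|_F^2\le\|XA\|_F^2\le r\|G\|$,
\[
r\gamma-C\omega\le R(A,B)\le r\gamma+C\sqrt\Gamma-2\tau\|B\|_1 .
\]
Hence $\tau\|B\|_1\le C\sigma$, which gives the second bound in \eqref{crude}. Also $R\ge0$ implies $\|XB\|_F\le2\|XA\|_F\le C\sqrt\Gamma$, and the first bound follows from \eqref{re}.

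Now let $\mathcal I=\{i:\nu_i\ge f(\lambda_r)/4\}$, and consider $u=\sum_{i\in\mathcal I}\xi_ib_i$. The $a_i$ are orthonormal, so $\|Su\|\ge c\sqrt\Gamma\beta\|\xi\|$. Moreover $\|u\|_1\le\sqrt r\|\xi\|\|B\|_1$. For large $C_0$, \eqref{re} and \eqref{crude} then yield
\begin{equation}\label{smin}
\|u\|\ge c\beta\|\xi\| .
\end{equation}
Lemma \ref{lem:ray} applies on this span with $\zeta=C\eta\|B\|_1/\beta$. The Ritz values $\rho_j$ of $\rho$ on the span therefore satisfy
\[
\rho_j\le f(\lambda_j)+C\sigma\eta\|B\|_1/\sqrt\Gamma\le f(\lambda_j)+\tau\|B\|_1/r .
\]
They are the eigenvalues of $P^{-1}$, where $P_{ij}=b_i^\top(S+\mu I)b_j/(\nu_i\nu_j)$ for $i,j\in\mathcal I$. Since $\rho(b_i)=1/P_{ii}\le(P^{-1})_{ii}$, we have $\sum_{i\in\mathcal I}\rho(b_i)\le\sum_j\rho_j$.

The term $2\nu_i-b_i^\top(S+\mu I)b_i$ is at most $\rho(b_i)$ for $i\in\mathcal I$, and at most $f(\lambda_r)/2$ otherwise. Summing these terms gives
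\begin{align*}
R_*-2c_0\Lambda\le R(A,B)&\le\sum_{j\le|\mathcal I|}\rho_j+(r-|\mathcal I|)\frac{f(\lambda_r)}2-2\tau\|B\|_1\\
&\le R_*-(r-|\mathcal I|)\frac{f(\lambda_r)}2-\tau\|B\|_1 .
\end{align*}
Thus $R(A,B)\le R_*$ and $\tau\|B\|_1\le2c_0\Lambda$. For small $c_0$ we also get $|\mathcal I|=r$, so \eqref{crude} and \eqref{smin} bound the singular values of $B$. The first line and the upper bounds on $\rho_1,\dots,\rho_{r-1}$ give $\rho_r\ge f(\lambda_r)-2c_0\Lambda$.

By \eqref{rot}, $b_i^\top(S+\mu I)b_i=\nu_i-\tau b_i^\top z_i$, and $|\tau b_i^\top z_i|\le Cc_0\Lambda\le\nu_i/2$. Hence $|\rho(b_i)-\nu_i|\le Cc_0\Lambda$. As $\rho_r\le\rho(b_i)\le\rho_1$, we obtain
\[
f(\lambda_r)-Cc_0\Lambda\le\nu_i\le f(\lambda_1)+Cc_0\Lambda .
\]
The claims about $\nu_i$ now follow from \eqref{ffacts} and the eigengap.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A global minimizer exists because $\tau>0$. Lemma \ref{lem:start} with $V_0=V$ and Lemma \ref{lem:locate} give $R_*-c_0\Lambda\le\max R\le R_*$. Part (ii) then follows from Lemma \ref{lem:start}, and Lemma \ref{lem:locate} applies to every point in part (i).

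For such a point let $\Delta=(I-VV^\top)B$ and $\delta_i=(I-VV^\top)b_i$. By \eqref{rot},
\[
\nu_i^{-1}\big(S^2-\nu_i(S+\mu I)\big)b_i=\tau z_i .
\]
Multiply by $\delta_i^\top$, sum over $i$ and use \eqref{pencil}. Since $\Sigma$ commutes with $VV^\top$ and $\nu_i-f(\lambda_{r+1})\ge c\Lambda$,
\begin{equation}\label{basic}
\frac{c\,\omega}{\sqrt\Gamma\beta}\|\Delta\|_F^2+\tau\langle\Delta,Z\rangle
\le\frac{C}{\sqrt\Gamma\beta}\sum_i|\delta_i^\top W_{\nu_i}b_i| .
\end{equation}
We have $\|\delta_i\|\le\|b_i\|\le C\beta$, $\eta\|b_i\|_1\le C\beta$ and $\|b_i\|_1\le\sqrt s\|b_i\|+\|\delta_i\|_1$. So \eqref{dev} gives
\[
|\delta_i^\top W_{\nu_i}b_i|\le C\sigma\eta\beta\big(\|\Delta\|_1+\sqrt s\|\Delta\|_F\big).
\]
For large $C_0$, the right side of \eqref{basic} is thus at most $\frac\tau2(\|\Delta\|_1+\sqrt s\|\Delta\|_F)$.

The matrices $\Delta$ and $B$ agree outside the rows in $J$. Hence $\langle\Delta,Z\rangle\ge\|\Delta\|_1-2\sqrt{rs}\|\Delta\|_F$, and
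\[
\frac{c\,\omega}{\sqrt\Gamma\beta}\|\Delta\|_F^2+\frac\tau2\|\Delta\|_1\le C\tau\sqrt s\|\Delta\|_F .
\]
It follows that $\|\Delta\|_F\le C\epsilon\beta$ and $\|\Delta\|_1\le C\sqrt s\|\Delta\|_F$. By \eqref{re}, $\|X\Delta\|_F\le C\epsilon\beta$ as well. Take $Q=B(B^\top B)^{-1/2}$ and use $\|(B^\top B)^{-1/2}\|\le C/\beta$.
\end{proof}

\section{Proof of the Lower Bound (Theorem \ref{thm:lower})}\label{app:lower}

Here $p$ is large and $\gamma\ge C_1$. Let $X_j$ be the $j$th column of $X$. Let $X_J$ contain the columns in the support $J$ of $v$, and let $X_0$ contain the other $p'=p-s$ columns. Then $\sqrt nX_0$ is standard Gaussian and independent of $X_J$. Put
\[
\sigma_\nu=\sqrt\gamma+|\gamma-\nu|,\qquad
e=\sqrt{\tfrac2{5s}}\,(\underbrace{2,\dots,2}_{s/2},\underbrace{-1,\dots,-1}_{s/2},0,\dots,0)^\top .
\]
The vector $e$ has unit length, is orthogonal to $v$, and its entries sum to $\sqrt{s/10}$.

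\subsection{Two Probabilistic Lemmas}

The first lemma says that Gaussian projections cannot accumulate just above a threshold.

\begin{lemma}\label{lem:count}
Let $g_1,\dots,g_{p'}$ be independent $\N(0,I_k)$ vectors, and let $U_x(t)=\#\{j:|g_j^\top x|\ge t\|x\|\}$. There are absolute constants $c_2,C_2>0$ such that, with probability at least $1-C/p$, for all $x\ne0$ and $t\ge0$:
\begin{itemize}
\item[(a)] if $U_x(t)\ge C_2kL$, then $U_x(t+c_2/\sqrt L)\ge\frac34U_x(t)$;
\item[(b)] if $k=2$, then $U_x(\sqrt L/2)\ge s$;
\item[(c)] if $k=n$ and $p\ge n^{1+\alpha}$, then $U_x(c\sqrt L)\ge n\sqrt\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u(t)=p'\,\mathbb P(|\N(0,1)|\ge t)$. The sets being counted are unions of two half-spaces, so their shatter coefficient on $2p'$ points is $e^{O(kL)}$. The Vapnik--Chervonenkis inequality for relative deviations \cite[Theorem 5.1]{BBL} gives $|U_x(t)-u(t)|\le C(\sqrt{u(t)kL}+kL)$ for all $x,t$, with the stated probability. Hence
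\[
|U_x(t)-u(t)|\le u(t)/20+C'kL .
\]
Parts (b) and (c) follow. Indeed, $u(c\sqrt L)\ge p^{1-c^2}$ for fixed $c>0$ and large $p$, while in (c) both $n\sqrt\gamma$ and $nL$ are $O(p^{1-\alpha/(2+2\alpha)})$.

For (a), take $C_2=100C'$. Then $u(t)\ge0.94\,U_x(t)\ge1$, which forces $t\le\sqrt{2L}$. Since $-(\log u)'(t)\le t+1$, we have $u(t+c_2/\sqrt L)\ge0.95\,u(t)$ for small $c_2$. Applying the displayed bound at $t+c_2/\sqrt L$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability tending to one, the singular values of $X_J$ lie in $[1/2,C]$, those of $X_0$ lie in $[c\sqrt\gamma,C\sqrt\gamma]$, and for all $\nu\in\R$:
\begin{itemize}
\item[(a)] $\|(G-\nu I)Xv\|\ge c\sigma_\nu$ and $|e^\top W_\nu v|\le C\sigma_\nu\eta L^{-1/4}$;
\item[(b)] the vector $\pi=X_0^\top(G-\nu I)Xv$ has entries $\pi_j=g_j^\top x$ for some $x\in\R^2$ with $\|x\|\ge c\sigma_\nu/\sqrt n$, where $g_1,\dots,g_{p'}\in\R^2$ satisfy the conclusions of Lemma \ref{lem:count}.
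\end{itemize}
\end{lemma}

\begin{proof}
The singular value bounds are standard, since $s\le n/L$ and $p\ge C_1n$.

Let $\xi=Xv/\|Xv\|$, $G_0=X_0X_0^\top$ and $g=X_0^\top\xi$. Given $X_J$, the matrix $(I-\xi\xi^\top)X_0$ is independent of $g$. So the component of $G_0\xi=X_0g$ orthogonal to $\xi$ has squared norm $\|g\|^2\chi^2_{n-1}/n$, which is at least $c\gamma$ with probability tending to one. Also $|\xi^\top G_0\xi-\gamma|\le C\sqrt\gamma$ by Lemma \ref{lem:dev}. Thus
\[
\|(G_0-\nu I)\xi\|\ge\max\{c\sqrt\gamma,\ |\gamma-\nu|-C\sqrt\gamma\}\ge c\sigma_\nu .
\]
Since $\|G-G_0\|\le C$, the first claim in (a) holds for large $C_1$. The second follows from \eqref{fixed} with $t=\sqrt L$ and $u=(e\pm v)/\sqrt2$.

For (b), $\pi$ lies in the plane spanned by $X_0^\top Xv$ and $X_0^\top GXv$. Multiplying $X_0$ on the right by an orthogonal matrix preserves its law and leaves $G$ and $Xv$ unchanged. The plane is therefore uniformly distributed, and can be realized as the column space of a $p'\times2$ standard Gaussian matrix with rows $g_j^\top$. With probability tending to one, this matrix satisfies Lemma \ref{lem:count} and has norm at most $2\sqrt p$. Hence $\|x\|\ge\|\pi\|/(2\sqrt p)\ge c\sqrt\gamma\,\sigma_\nu/\sqrt p$.
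\end{proof}

From now on we assume the conclusions of Lemma \ref{lem:noise}, and those of Lemma \ref{lem:count} for the columns of $\sqrt nX_0$. None of these events involves $\mu$ or $\tau$.

\subsection{Stationary Points}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\varepsilon=c_*\min\{\sigma\eta\sqrt s/\omega,\ L^{-2}\}$ for a small constant $c_*$. By \eqref{scales} and the symmetry $(a,b)\mapsto(-a,-b)$, it suffices to exclude a stationary point with
\[
b=tw,\qquad t>0,\qquad w=v+\delta,\qquad\delta\perp v,\qquad\|\delta\|\le\varepsilon .
\]
Suppose that one exists. By \eqref{kkt}, $Sb=\nu a$ with $\nu=b^\top(S+\mu I)b+\tau\|b\|_1>0$. Therefore
\begin{equation}\label{eig}
Mw=\kappa z,\qquad M=S^2-\nu(S+\mu I),\qquad \kappa=\nu\tau/t>0,\qquad z\in\partial\|w\|_1 .
\end{equation}
The restriction of $Mv$ to $J^c$ is the vector $\pi$ of Lemma \ref{lem:noise}. Let $\ell=|J\cup\mathrm{supp}\,w|$.

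\emph{Step 1: $\ell\le CnL$.} Put $h=(G-\nu I)Xw$. Then $X^\top h=\kappa z+\nu\mu w$, so $h\ne0$. On $J$ this gives $\nu\mu\le\nu\mu\|w_J\|\le\|X_J^\top h\|\le C\|h\|$.

Outside $J$, at least $\ell-s$ indices have $|X_j^\top h|\ge\kappa$. Suppose $\ell-s\ge C_2nL$. By Lemma \ref{lem:count}(a), at least $\frac34(\ell-s)$ indices $j\notin J$ have $|X_j^\top h|\ge\kappa+c_2\|h\|/\sqrt{nL}$. For each of them $\nu\mu|w_j|\ge c_2\|h\|/\sqrt{nL}$, and so $|w_j|\ge c/\sqrt{nL}$. Then $\|\delta\|^2\ge c$, which is impossible for small $c_*$.

\emph{Step 2: the support is large.} Put $D=L\eta\sqrt\ell\,\varepsilon$. By Step 1 and \eqref{dev}, $|u^\top W_\nu\delta|\le C\sigma_\nu D$ for every $\ell$-sparse unit vector $u$.

By \eqref{pencil}, $M-W_\nu$ has eigenvalue $m_1=(1+\theta+\mu)(f(1+\theta)-\nu)$ on $v$, and eigenvalue $m_0=m_1-\theta(2+\theta+\gamma-\nu)$ on $v^\perp$. Since $|\nu-f(1+\theta)|\le|m_1|$, \eqref{ffacts} gives $|m_0|\le C(\omega+|m_1|)$ and $\sigma\le C(\sigma_\nu+|m_1|)$. Using $\eta\sqrt s\le1$, we obtain
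\[
|m_0|\varepsilon\le Cc_*\big(\sigma_\nu\eta\sqrt s+|m_1|\big).
\]
Multiplying \eqref{eig} by $v^\top$ gives $m_1=\kappa v^\top z-v^\top W_\nu w$, so $|m_1|\le\kappa\sqrt s+C\sigma_\nu(\eta\sqrt s+D)$. Now $M\delta=m_0\delta+W_\nu\delta$. Hence every index set $T$ with $|T|\le\ell$ satisfies
\begin{equation}\label{pert}
\|(M\delta)_T\|\le Cc_*\big(\kappa\sqrt s+\sigma_\nu\eta\sqrt s\big)+C\sigma_\nu D .
\end{equation}

We have $z_j=1$ for all but at most $5s\varepsilon^2/2$ indices in $J$, so $e^\top z\ge\sqrt s/4$. By \eqref{eig}, $\kappa\,e^\top z=e^\top W_\nu v+e^\top M\delta$. Lemma \ref{lem:noise}(a) and \eqref{pert} give, for small $c_*$ and large $p$,
\begin{equation}\label{bias}
\kappa\sqrt s\le C\sigma_\nu\big(c_*\eta\sqrt s+D\big).
\end{equation}
Next let $T$ index the $s$ entries of $\pi$ that are largest in absolute value. By Lemmas \ref{lem:count}(b) and \ref{lem:noise}(b), followed by \eqref{eig}--\eqref{bias},
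\[
c\sigma_\nu\eta\sqrt s\le\|\pi_T\|\le\kappa\sqrt s+\|(M\delta)_T\|\le C\sigma_\nu\big(c_*\eta\sqrt s+D\big).
\]
For small $c_*$ this forces $D\ge c\eta\sqrt s$. Consequently
\begin{equation}\label{large}
\ell\ge\frac{cs}{(L\varepsilon)^2}\ge sL^2,\qquad \|(M\delta)_T\|\le C\sigma_\nu D\quad\text{whenever }|T|\le\ell .
\end{equation}

\emph{Step 3: a large support is impossible.} By \eqref{large}, fewer than $\ell/4$ indices have $|(M\delta)_j|>\Omega$, where
\[
\Omega=C\sigma_\nu D/\sqrt\ell\le Cc_*\sigma_\nu/\sqrt{nL}.
\]
For $j\notin J$ we have $|\pi_j+(M\delta)_j|\le\kappa$, with equality for at least $\ell-s\ge\ell/2$ indices. So at least $\ell/4$ of the values $|\pi_j|$ lie in $[\kappa-\Omega,\kappa+\Omega]$, and fewer than $\ell/4$ exceed $\kappa+\Omega$.

Take $x$ from Lemma \ref{lem:noise}(b), and let $t_0=\max\{\kappa-\Omega,0\}/\|x\|$. For small $c_*$ we have $2\Omega/\|x\|<c_2/\sqrt L$. Hence $U_x(t_0+c_2/\sqrt L)\le\frac12U_x(t_0)$, while $U_x(t_0)\ge\ell/4\ge2C_2L$. This contradicts Lemma \ref{lem:count}(a).
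\end{proof}

\subsection{Global Minimizers}

The idea is to replace the part of $b$ on $J$ by a single coordinate with the same variance. This saves a large amount of $\ell_1$ penalty. After the remaining coordinates are optimized again, it costs very little.

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
The hypotheses give $\phi(\mu)\ge C_1\ge2$, so $\mu\le\gamma^{-1/2}$. Minimizing over $a$ shows that $b$ minimizes
\[
H(b)=-2\|X^\top y\|+\|y\|^2+\mu\|b\|^2+2\tau\|b\|_1,\qquad y=Xb .
\]
Suppose that a minimizer has the form $b=t(v+\delta)$, with $t>0$, $\delta\perp v$ and $\|\delta\|+\|X\delta\|\le c_*$ for a small constant $c_*$.

We use the following consequence of Lemma \ref{lem:count}(c). If $\mu\|b'\|^2\le C\gamma$ and $|X_j^\top g|\le\tau+\mu|b'_j|$ for all $j\notin J$, then
\begin{equation}\label{quot}
c\eta\|g\|\le\tau+\frac{\mu\|b'\|}{(n\sqrt\gamma)^{1/2}}\le\tau+\frac C{\sqrt n}.
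\end{equation}

\emph{Step 1: $t\asymp\sqrt\gamma$ and $c\eta\le\tau\le C\sqrt\gamma$.} We have $\|y\|\asymp t$ and $\|b_J\|_1\ge t/\|v\|_\infty\ge ct\sqrt s$. From $H(b)\le0$ we get $t\le C\sqrt\gamma$, $\mu\|b\|^2\le C\gamma$ and $\tau\le C\sqrt{\gamma/s}$. For $s\ge C_1$, the best multiple of $e_1$ attains
\[
H=-\frac{(\|Se_1\|-\tau)^2}{S_{11}+\mu}\le-c\gamma .
\]
Since $H(b)\ge-C\sqrt\gamma\,t$, it follows that $t\ge c\sqrt\gamma$.

Let $\nu=\|Sb\|\le C\sqrt\gamma\,t$ and $g=(G-\nu I)y/\nu$. Stationarity reads $X^\top g=\tau z+\mu b$. Lemma \ref{lem:noise}(a) and $\|G-\nu I\|\le C\sigma_\nu$ give $\|g\|\ge t(c-Cc_*)\sigma_\nu/\nu\ge c$. Now \eqref{quot} yields $\tau\ge c\eta$ for large $p$.

\emph{Step 2: the value of the remaining problem is Lipschitz.} For $\tau\in[c\eta,C\sqrt\gamma]$, $\mu\le\gamma^{-1/2}$ and $\|y_0\|\le C\sqrt\gamma$, define
\[
\Psi(y_0)=\min_{b'\in\R^{p'}}\big\{-2\|X_0^\top y\|+\|y\|^2+\mu\|b'\|^2+2\tau\|b'\|_1:\ y=y_0+X_0b'\big\}.
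\]
This function does not involve $X_J$. Comparison with $b'=0$ shows that a minimizer has $\mu\|b'\|^2+\tau\|b'\|_1\le C\gamma$.

At a minimizer, choose a unit $a'$ with $a'^\top X_0^\top y=\|X_0^\top y\|$, and put $g=X_0a'-y$. Replacing $\|X_0^\top y\|$ by $a'^\top X_0^\top y$ gives a convex majorant that is tight at $b'$, so $b'$ minimizes it too. Its optimality condition and \eqref{quot} give $\|g\|\le C\tau/\eta$. The same majorant gives
\[
\Psi(y_0+h)\le\Psi(y_0)-2g^\top h+\|h\|^2 .
\]
By subdividing segments, $\Psi$ is $C\tau/\eta$-Lipschitz on the ball. We extend it to $\R^n$ by composing it with the projection onto the ball.

\emph{Step 3: $\Psi(X_Jx)$ depends essentially only on the variance of $x$.} Write $X_J=Y\Sigma_{JJ}^{1/2}/\sqrt n$, where $Y$ is an $n\times s$ standard Gaussian matrix. For a $1$-Lipschitz function $\psi$ on $\R^n$, Schechtman's inequality \cite{Sch} states that
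\[
\mathbb E\sup_{\|u\|=\|u'\|=1}\big(\psi(Yu)-\psi(Yu')\big)\le C\sqrt s .
\]
Indeed, given $Y(u+u')$, the difference is an odd $\|u-u'\|$-Lipschitz function of an independent standard Gaussian vector, so Dudley's bound applies. The supremum is $2$-Lipschitz in $Y$, so it exceeds its mean by $2m$ with probability at most $e^{-m^2/2}$.

Condition on $X_0$, and apply this to $g\mapsto\Psi(\varrho g/\sqrt n)$ for $0\le\varrho\le C\sqrt\gamma$. Its Lipschitz constant is at most $C\tau\sqrt{\gamma/L}$. Take $m=C\sqrt L$ and a union bound over a grid of $p^{O(1)}$ triples $(\tau,\mu,\varrho)$. Such a grid suffices: since $\|b'\|_1\le C\gamma/\tau$ and $\|Y\|\le C\sqrt n$, the values of $\Psi$ involved are $p^{O(1)}$-Lipschitz in the triple. So, with probability tending to one and for all parameters in these ranges,
\begin{equation}\label{radial}
|\Psi(X_Jx)-\Psi(X_Jx')|\le C\tau\sqrt\gamma\big(1+\sqrt{s/L}\big)
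\quad\text{if } x^\top\Sigma_{JJ}x=x'^\top\Sigma_{JJ}x'\le C\gamma .
\end{equation}

\emph{Step 4: comparison.} Let $x'=t'e_1$ have the same $\Sigma_{JJ}$-norm as $b_J$, with $0<t'\le C\sqrt\gamma$. For every $y\neq0$,
\[
0\le\|X^\top y\|-\|X_0^\top y\|\le\|X_J^\top y\|^2/\|X_0^\top y\|\le C\|y\|/\sqrt\gamma .
\]
Global optimality of $b$ therefore gives
\[
\Psi(X_Jb_J)+2\tau\|b_J\|_1-C\le H(b)\le\Psi(X_Jx')+\mu t'^2+2\tau t' .
\]
By \eqref{radial} and $\|b_J\|_1\ge c\sqrt{\gamma s}$,
\[
c\tau\sqrt{\gamma s}\le C(1+\gamma\mu)+C\tau\sqrt\gamma\big(1+\sqrt{s/L}\big).
\]
For $s\ge C_1$ and large $p$, the last term is at most half of the left side. Since $\tau\ge c\eta$, we obtain $\gamma s\eta^2\le C(1+\gamma\mu)^2$. Together with $s\eta^2\le1$, this gives $\phi(\mu)s\log p/n\le C$, a contradiction for large $C_1$.
\end{proof}

\section{Proof of Failure for Mixtures (Theorem \ref{thm:mixture})}\label{app:mixture}

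No row of $X$ is nonzero both in the first coordinate and elsewhere, so $S_{1j}=0$ for $j\ge2$. Given $X_2$ and the mixture labels, the entries $S_{j2}$ with $j\ge3$ are independent $\N(0,2S_{22}/n)$. Hence, with probability tending to one,
\[
1\le S_{11}\le3,\qquad \tfrac12\le S_{22}\le2,\qquad \|Se_2\|^2\ge\frac{p}{2n}\ge36 .
\]
Suppose that a global minimizer has $b_1\ne0$. Its multiplier in \eqref{kkt} is $\nu=b^\top(S+\mu I)b+\tau\|b\|_1>0$. The first coordinates of \eqref{kkt} read
\[
S_{11}b_1=\nu a_1,\qquad S_{11}a_1=(S_{11}+\mu)b_1+\tau\,\mathrm{sign}(b_1).
\]
They imply $\tau\le S_{11}\le3$ and $\nu\le S_{11}^2/(S_{11}+\mu)\le9/(3+\mu)$. Thus
\[
\Tr\,S-F(a,b)=\nu-\tau\|b\|_1\le\frac9{3+\mu}.
\]
The best multiple of $e_2$, with $a=Se_2/\|Se_2\|$, attains the larger value $(\|Se_2\|-\tau)^2/(S_{22}+\mu)\ge9/(2+\mu)$. This contradicts global optimality. \qed

\end{document}
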